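# Provable Learning of Functions of Halfspaces under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Functions of $k$ halfspaces are among the simplest targets with a hidden layer. Under the uniform distribution on the Boolean cube, they have been known since 2002 to be learnable from random examples in time $n^{O(k^2/\varepsilon^2)}$. At high accuracy this bound is vacuous: for $\varepsilon=1/n$, the best known running time is $2^{\tilde O(\sqrt n)}$, even for an intersection of two halfspaces. Is an exponential cost necessary for learning a few hidden units accurately?

We show that it is not. Every function of $k$ halfspaces with arbitrary real weights can be learned in time $n^{\tilde O(k^2\log^4(1/\varepsilon))}$ under every product distribution on the cube. A similar bound holds for every product distribution on $\mathbb R^n$, and the labels may be any noisy function of the hidden units. The learner resembles the shallow-to-deep chaining of Ren, Dandi, Krzakala and Lee: each layer replaces a short patch by the conditional mean of the label. The main step is to prove that, until the target has been learned, some short patch still carries signal.

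## 1 Introduction

A standard way to learn a function with hidden units is to ignore those units and fit a low-degree polynomial. Klivans, O'Donnell and Servedio [KOS04] used this method to learn any function of $k$ halfspaces, under the uniform distribution on $\{\pm1\}^n$, in time $n^{O(k^2/\varepsilon^2)}$. Blais, O'Donnell and Wimmer [BOW10] extended it to product distributions. The method cannot avoid a power of $1/\varepsilon$ in the exponent, because approximating a single majority already requires such a degree.

With membership queries, polynomial time is possible for constant $k$ [GKM12]. Much less is known from random examples. Alman, Patel and Servedio [APS26] recently gave a distribution-free algorithm with running time $\mathrm{poly}(2^{\sqrt n(\log n)^{O(k)}},1/\varepsilon)$. They point out that, for $\varepsilon=1/n$, no $2^{o(n)}$-time algorithm was previously known even for an intersection of two halfspaces under the uniform distribution. To our knowledge, theirs is still the best bound in that case. This leaves the following question: can functions of a few halfspaces be learned from random examples without a cost exponential in a power of $n$ or of $1/\varepsilon$?

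We answer it affirmatively for all product distributions.

**Theorem 1.1 (Informal version of Theorem 4.1).** *Let $d=O(k^2\log(2k)\log^4(2k/\varepsilon))$. Any function of $k$ halfspaces can be learned to error $\varepsilon$ from random examples in time $n^{O(d)}$ under any product distribution on $\{\pm1\}^n$, and in time $(n2^d)^{O(d)}$ under any product distribution on $\mathbb R^n$.*

Compared with [KOS04], the factor $1/\varepsilon^2$ in the exponent becomes polylogarithmic, while the factor $k^2$ is kept up to logarithms. For two halfspaces on the cube and $\varepsilon=1/n$, the time drops from $2^{\tilde O(\sqrt n)}$ to $n^{O(\log^4 n)}$. We do not obtain time $\mathrm{poly}(n,1/\varepsilon)$ for constant $k$, which remains open.

Our learner resembles the one in the work of Ren, Dandi, Krzakala and Lee [RDKL26] on Random Hierarchy Models. Their idea is that a hidden symbol need not be recovered. The conditional distribution of the label given a short patch can stand in for it and serve as a token for the next layer. They identify three conditions under which such layers can be chained: correlation, clean signal, and weak identifiability. Our target has no tree structure, so we arrange the layers along a path and state analogous conditions in the following form.

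**Informal Principle 1.2 (Chaining along a path).** *Suppose that (i) every inaccurate token can be improved by reading a short patch of the input, (ii) the label depends on the input only through a hidden symbol, and (iii) inputs with nearly equal conditional label means can share a token. Then the target can be learned by repeatedly replacing the current token and a patch with the conditional mean of the label.*

Here the hidden symbol is the sign pattern of the $k$ halfspaces. Condition (iii) is easy to verify for the square loss, and it keeps the vocabulary from growing with depth.

Condition (ii) is our assumption on the labels. It cannot simply be dropped. With arbitrary labels, even one halfspace under the Gaussian distribution has statistical query complexity $n^{\Omega(1/\varepsilon^2)}$ [DKPZ21].

Condition (i) is the main contribution (Theorem 4.2). The target is not well approximated by polynomials of degree $\mathrm{polylog}(1/\varepsilon)$. Nevertheless, the *error* of every inaccurate bounded predictor is visible at that degree.

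**Organization.** Section 1.1 reviews earlier work. Section 2 defines the problem and the learner. Section 3 gives three approximation results on the cube, and Section 4 states the main theorem and outlines its proof. Section 5 concludes. The remaining proofs are in Appendices A and B.

### 1.1 Related work

**Functions of halfspaces.** For intersections under the uniform distribution, Kane [Kan14] improved the running time to $n^{O(\log k/\varepsilon^2)}$, which is better than ours when $k$ is large and $\varepsilon$ is constant. Polynomial dependence on $1/\varepsilon$ is known for two origin-centered halfspaces under symmetric distributions [Bau90] and for intersections of a constant number of halfspaces under log-concave distributions [Vem10]. Neither result covers general halfspaces on the cube.

**Sign representations.** Newman's rational approximation [New64] gives low-degree sign representations for functions of halfspaces with small weights or a margin [BRS95, KOS04, KS08]. With arbitrary weights, an intersection of two halfspaces can require degree $\Omega(n)$ [She13]. We use the same type of polynomial as [BRS95]. We allow it to have the wrong sign, but make it small wherever that happens.

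**Chow parameters.** Goldberg [Gol06] and De, Diakonikolas, Feldman and Servedio [DDFS14] showed that moments of degree at most one robustly determine a single halfspace. Diakonikolas and Kane [DK19] treated polynomial threshold functions. Our Lemma 3.2 uses Goldberg's observation that a dense subset of a thin slab forces sparse approximate relations among the weights. It combines this with the classical use of Cramer's rule to bound weights [MTT61]. Theorem 4.2 can be read as a Chow theorem for functions of several halfspaces under any product distribution.

**Layerwise learning.** Merging cells with similar label means also underlies boosting by branching programs [MM02, Kal04]. Correcting a predictor on its level sets is the basic step of multicalibration [HKRR18]. Our potential argument is the usual one from that literature. What is new is the guarantee that a useful patch always exists.

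## 2 Setup

**Notation.** Logarithms are to base 2, and $C,C_1$ denote absolute constants. We assume $n\ge2$ and $\varepsilon,\eta\in(0,1/2]$. We write $\|F\|=(\mathbb E F^2)^{1/2}$.

Under a product distribution, $F=\sum_{S\subseteq[n]}F_S$ denotes the Efron–Stein decomposition [O'D14, Chapter 8]. Its terms are orthogonal, and $\mathbb E[F\mid x_S]=\sum_{U\subseteq S}F_U$. We put $F^{\le d}=\sum_{|S|\le d}F_S$. On the uniform cube, this is the Fourier expansion truncated at degree $d$.

### 2.1 Functions of halfspaces

**Definition 2.1 ($k$-halfspace model).** The input $x\in\mathbb R^n$ is drawn from a product distribution $\mu$. The *hidden symbol* $\sigma(x)\in\{\pm1\}^k$ has coordinates $\sigma_j(x)=\operatorname{sgn}(w_j\cdot x-\theta_j)$, where $\operatorname{sgn}(0)=1$. The label $y\in[0,1]$ satisfies
$$f(x):=\mathbb E[y\mid x]=g(\sigma(x))$$
for some $g:\{\pm1\}^k\to[0,1]$.

The learner knows $k$ and receives independent samples $(x,y)$. It does not know $\mu$, $g$, the weights or the thresholds. Its goal is to find $h$ with $\mathbb E|f-h|\le\varepsilon$.

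**Remark.** When $g$ is $\{0,1\}$-valued, this is ordinary PAC learning. For any binary label, the classifier $\mathbf 1\{h\ge1/2\}$ has error within $2\varepsilon$ of the Bayes error. The model includes every layered network whose first hidden layer consists of $k$ threshold units.

### 2.2 Learner model

For a sufficiently large constant $C$, set
$$d=\lceil Ck^2\log(2k)\log^4(2k/\varepsilon)\rceil,\qquad K=8kn4^d,\qquad \alpha=4^{-d-1}n^{-d},\qquad Q=\lceil\alpha^{-1/2}\rceil .$$

Each coordinate is divided into *bins*, and $\bar x_i$ denotes the bin containing $x_i$. On the cube, the bins are the two points $\pm1$. On $\mathbb R$, the bins are at most $K$ breakpoints, each taken as a singleton, together with the open intervals that remain. Let $b$ bound the number of bins per coordinate, so that $b=2$ or $b=2K+1$.

The vocabulary is $\mathcal V=\{0,1/Q,\dots,1\}$. A *patch* is a set $S\subseteq[n]$ of size $\min(d,n)$. Starting from $h_0=0$, layer $l$ computes the token
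$$h_l(x)=W_l\big(h_{l-1}(x),\bar x_{S_l}\big)\in\mathcal V, \tag{1}$$
where the patch $S_l$ and the table $W_l$ are trainable.

### 2.3 Training algorithm

For real inputs, we first draw $N_0=O(K^2\log(n/\eta))$ samples, with $N_0$ a multiple of $K$. In each coordinate, every $(N_0/K)$-th order statistic becomes a breakpoint.

The layers are then trained one at a time on the loss $\mathcal L(h)=\mathbb E(y-h(x))^2$. Stage $l$ draws $N$ fresh samples and does the following.

1. For each patch $S$, compute the empirical mean of $y$ given $(h_{l-1},\bar x_S)$ and round it to the nearest element of $\mathcal V$. Empty cells receive the value $0$.
2. Let $h_l$ be the resulting function with the smallest empirical loss.
3. *Accept* $h_l$ if its empirical loss is at least $\alpha/2$ below that of $h_{l-1}$. Otherwise stop and output $h_{l-1}$.

## 3 Warm-up: Approximation on the cube

In this section, $z$ is uniform on $\{\pm1\}^n$ and $s:\{\pm1\}^k\to\{\pm1\}$ is arbitrary. We look for a low-degree polynomial $q$ such that $s(\sigma(z))q(z)$ is usually at least $1$ and almost never below $-1$. Such a polynomial correlates with every bounded function that has the sign of $s(\sigma)$ and is not too small on average. It is used only in the analysis.

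**Construction 1: assuming a margin.** Suppose that $\sigma_j=\operatorname{sgn}L_j$ for affine functions with $2^{-m}\le|L_j|\le1$. Following [New64, BRS95], let
$$p(t)=\prod_{i=0}^m(t+2^{-i})^{2a},\qquad P_0(t_1,\dots,t_k)=\sum_{\tau\in\{\pm1\}^k}s(\tau)\prod_{j=1}^kp(\tau_jt_j), \tag{2}$$
where $a=\lceil\log_9(4k)\rceil$. At $t=(L_1,\dots,L_k)$, the term $\tau=\sigma$ dominates, so $P_0$ has the correct sign.

**Construction 2: damping the points without a margin.** Now suppose that only most points have margin $2^{-\lambda}$. We take $m$ much larger than $\lambda$. The sign of $P_0$ can then be wrong only if some $|t_j|<2^{-m}$. In that case the $j$-th factor is so small that the other factors cannot compensate for it.

**Lemma 3.1 (Damped sign representation).** *For integers $k,\lambda\ge1$ there is $D=O(k^2\log(2k)\lambda)$ with the following property. For every $s$, there is a polynomial $P$ of degree at most $D$ such that, whenever $t\in[-1,1]^k$, $\sigma\in\{\pm1\}^k$ and $\sigma_jt_j\ge0$ for all $j$:*

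*(a) $s(\sigma)P(t)\ge-1$;*

*(b) $s(\sigma)P(t)\ge1$ if $|t_j|\ge2^{-\lambda}$ for all $j$;*

*(c) $|P(t)|\le2^{D(\lambda+2)}$.*

**Construction 3: creating a margin.** The given weights may place a constant fraction of the cube exponentially close to the hyperplane. It does not suffice to substitute a low-weight approximator such as that of [DDFS14]. The polynomial can be enormous on the points that the approximator misclassifies, and improving the approximator makes the polynomial larger still.

We therefore separate two kinds of exceptional points. A small fraction may have a poor margin, but only a far smaller fraction may have the wrong sign.

**Lemma 3.2 (Margin on most of the cube).** *Let $\sigma:\{\pm1\}^n\to\{\pm1\}$ be a halfspace, $\delta\in(0,1/2]$ and $\beta\ge1$. There are an affine function $L$ and sets $\mathcal B,\mathcal Z$, with $\mathbb P(\mathcal B)\le\delta$ and $\mathbb P(\mathcal Z)\le2e^{-\beta}$, such that*
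$$0\le\sigma L\le1\ \text{ outside }\mathcal Z,\qquad \sigma L\ge2^{-C\log^2(1/\delta)}\beta^{-1/2}\ \text{ outside }\mathcal B\cup\mathcal Z .$$

The margin does not depend on $n$. It decreases only polynomially in $\beta$, whereas $\mathbb P(\mathcal Z)$ decreases exponentially. This lets us combine the two lemmas.

**Proposition 3.3.** *There are $D=O(k^2\log(2k)\log^2(2k/\varepsilon))$ and $B\ge1$ with $\log B=O(k^2\log(2k)\log^4(2k/\varepsilon))$ such that the following holds. For any $k$ halfspaces on $\{\pm1\}^n$, there is a set $\mathcal B$ with $\mathbb P(\mathcal B)\le\varepsilon/8$ such that, for every $s$,*
$$s(\sigma(z))\,q(z)\ge1-2\cdot\mathbf 1_{\mathcal B}(z)-e(z)\qquad\text{for all }z. \tag{3}$$
*Here $q$ is a polynomial of degree at most $D$ with $\|q\|\le B$, and $e\ge0$ satisfies $\mathbb Ee\le\varepsilon2^{-k-3}$. Both $q$ and $e$ may depend on $s$.*

These three statements are proved in Appendix B.

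## 4 Learning guarantee and proof sketch

**Theorem 4.1.** *For every $k$-halfspace model, the algorithm of Section 2.3, with a suitable $N$, outputs $h$ with $\mathbb E|f-h|\le\varepsilon$ with probability at least $1-\eta$. Its sample size and running time are at most*
$$n^{O(d)}\,\mathrm{polylog}(2/\eta)\ \text{ on }\{\pm1\}^n,\qquad (n2^d)^{O(d)}\,\mathrm{polylog}(2/\eta)\ \text{ on }\mathbb R^n,$$
*where $d=O(k^2\log(2k)\log^4(2k/\varepsilon))$. Real inputs are accessed only through comparisons, counted at unit cost.*

**Remark.** On the cube, the learner uses only estimates of cell probabilities and label sums, so it can be implemented with statistical queries. A parity of $k$ variables is a function of $k$ halfspaces. Hence every statistical query learner has complexity $n^{\Omega(k)}$ for $k\le\sqrt n$ [BFJ+94]. In particular, for $k=(\log n)^{\Theta(1)}$ and $\varepsilon=1/\mathrm{poly}(n)$, quasi-polynomial complexity is both necessary and sufficient in that model.

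### 4.1 Signal in short patches

The following theorem is condition (i) of Informal Principle 1.2.

**Theorem 4.2 (Signal lower bound).** *Consider a $k$-halfspace model, and let $h:\mathbb R^n\to[0,1]$ be measurable with $\mathbb E|f-h|\ge\varepsilon$. There is an interval $I$ such that $F=(f-h)\mathbf 1\{h\in I\}$ satisfies*
$$\|F^{\le d}\|\ge2^{-d}.$$
*If $g$ is $\{0,1\}$-valued, one can take $I=[0,1]$.*

To see why, cut $[0,1]$ at the values of $g$. Once we know which interval contains $h(x)$, the hidden symbol determines the sign of $f(x)-h(x)$. This is why each layer conditions on the previous token. On the uniform cube, Proposition 3.3 then supplies a polynomial correlated with the residual.

For a general product distribution, we use the fact, also exploited in [BOW10], that it is a mixture of uniform distributions on cubes. The polynomial differs from cube to cube. However, passing to a random cube roughly halves the degree of each Efron–Stein component. Low-degree signal on the cubes must therefore come from low-degree signal under $\mu$. See Appendix B.4 for the proof.

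### 4.2 Training a single layer

Given a token $h$, let $\mathcal H$ be the class of all functions of the form (1) with $h_{l-1}=h$. It contains $h$, and
$$\log|\mathcal H|\le H:=d\log n+(Q+1)b^d\log(Q+1).$$

**Lemma 4.3 (One layer).** *Suppose that every open bin has probability at most $2/K$. Let $h$ be a $\mathcal V$-valued function of $\bar x$, and let $h^+$ be the next layer, trained on $N\ge C\alpha^{-2}(H+\log(1/\eta'))$ fresh samples. With probability at least $1-\eta'$:*

*(a) if $\mathbb E|f-h|\ge\varepsilon$, then $h^+$ is accepted;*

*(b) if $h^+$ is accepted, then $\mathcal L(h^+)\le\mathcal L(h)-\alpha/4$.*

The proof is in Appendix A. The signal in Theorem 4.2 depends neither on how $h$ was computed nor on how many values it takes. Thus the same accuracy suffices at every depth.

### 4.3 Chaining the layers

**Proof of Theorem 4.1.** Every open bin has empirical mass at most $1/K$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\eta/2$, all $n$ empirical distribution functions are uniformly accurate to $1/(2K)$. Every open bin then has probability at most $2/K$. On the cube there are no open bins.

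Apply Lemma 4.3 with $\eta'=\alpha\eta/10$, and allow at most $\lfloor4/\alpha\rfloor+1\le5/\alpha$ stages. Its conclusions hold in all stages except with probability $\eta/2$. The loss lies in $[0,1]$, so by (b) at most $4/\alpha$ layers are accepted. Hence some layer is rejected, and by (a) the output satisfies $\mathbb E|f-h|<\varepsilon$.

Each stage examines at most $n^d$ tables, each with at most $(Q+1)b^d$ entries. We have $1/\alpha=n^{O(d)}$. On the cube $b=2$, and on $\mathbb R^n$ we have $b=(n2^d)^{O(1)}$ because $k\le d$. This gives the stated bounds. ∎

## 5 Conclusion

We have shown that functions of polylogarithmically many halfspaces can be learned to inverse-polynomial accuracy in quasi-polynomial time, from random examples and under any product distribution. The proof chains a one-layer guarantee, which rests on the fact that every inaccurate predictor leaves signal in a short patch.

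Two questions remain. The first is whether constant $k$ admits time $\mathrm{poly}(n,1/\varepsilon)$, as it does with membership queries. The second is whether, for intersections, the logarithmic dependence on $k$ in [Kan14] can be combined with our dependence on $\varepsilon$.

## Appendix A. Proof of Lemma 4.3: Training a single layer

### A.1 The error from binning

**Lemma A.1.** *If every open bin has probability at most $2/K$, then $\bar f=\mathbb E[f\mid\bar x]$ satisfies $\|f-\bar f\|\le2^{-d-1}$.*

**Proof.** Draw $x'$ from $\mu$ conditioned on having the same bins as $x$, and change $x$ into $x'$ one coordinate at a time. The pair $(x_i,x_i')$ is independent of all the other coordinates. Once those are fixed, $\sigma_j$ is a monotone two-valued function of coordinate $i$. It is therefore nonconstant on at most one bin, and that bin is open. So step $i$ changes $\sigma_j$ with probability at most $2/K$. Summing over $i$ and $j$,
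$$\|f-\bar f\|^2=\tfrac12\mathbb E(f(x)-f(x'))^2\le kn/K\le4^{-d-1}.\qquad∎$$

### A.2 Progress in the population loss

**Lemma A.2.** *Under the assumptions of Lemma 4.3, if $\mathbb E|f-h|\ge\varepsilon$, then some $h^*\in\mathcal H$ satisfies $\mathcal L(h^*)\le\mathcal L(h)-3\alpha/4$.*

**Proof.** Take $I$ and $F$ from Theorem 4.2. Since $h$ is a function of $\bar x$,
$$\bar F:=\mathbb E[F\mid\bar x]=(\bar f-h)\mathbf 1\{h\in I\}.$$
Lemma A.1 gives $\|F-\bar F\|\le2^{-d-1}$, so $\|\bar F^{\le d}\|\ge2^{-d-1}$.

Every set of size at most $d$ lies in a patch, and there are at most $n^d$ patches. Hence, for some patch $S$, the function $\phi=\mathbb E[\bar F\mid x_S]$ satisfies
$$\|\phi\|^2\ge4^{-d-1}n^{-d}=\alpha .$$
By independence of the coordinates, $\phi$ is a function of $\bar x_S$. Therefore $\mathbb E[F\phi]=\mathbb E[\bar F\phi]=\|\phi\|^2$.

For $h'=h+\phi\,\mathbf 1\{h\in I\}$, using $\mathbb E[y\mid x]=f$, we get
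$$\mathcal L(h')=\mathcal L(h)-2\mathbb E[F\phi]+\mathbb E[\phi^2\mathbf 1\{h\in I\}]\le\mathcal L(h)-\alpha .$$
The conditional mean $h''=\mathbb E[y\mid h,\bar x_S]$ minimizes the loss among functions of $(h,\bar x_S)$, so $\mathcal L(h'')\le\mathcal L(h')$. Let $h^*$ be $h''$ rounded to $\mathcal V$. By orthogonality,
$$\mathcal L(h^*)=\mathcal L(h'')+\|h^*-h''\|^2\le\mathcal L(h)-\alpha+\frac1{4Q^2}\le\mathcal L(h)-\frac{3\alpha}4.\qquad∎$$

### A.3 Finite samples

**Proof of Lemma 4.3.** By Hoeffding's inequality and a union bound, with probability at least $1-\eta'$, every function in $\mathcal H$ has empirical loss within $\alpha/8$ of its true loss. Rounding the empirical mean minimizes the empirical loss over $\mathcal V$ in each cell. Thus $h^+$ minimizes the empirical loss over $\mathcal H$.

If $\mathbb E|f-h|\ge\varepsilon$, the function $h^*$ of Lemma A.2 improves the empirical loss by at least $3\alpha/4-\alpha/4=\alpha/2$. So does $h^+$, which proves (a). An empirical improvement of $\alpha/2$ implies a true improvement of at least $\alpha/4$, which proves (b). ∎

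## Appendix B. The signal lower bound

### B.1 Proof of Lemma 3.1

Use (2) with $m=2k(\lambda+2)$. Let $r=2a(m+1)$ be the degree of $p$, and set
$$D=rk=O(k^2\log(2k)\lambda),\qquad P=2P_0/p(2^{-\lambda})^k .$$

The polynomial $p$ is nonnegative and is increasing on $[0,1]$. It satisfies $p(-t)\le p(t)$ for $t\ge0$, factor by factor. If $t\in[2^{-m},1]$, then some $2^{-i}$ with $0\le i\le m$ is within a factor $2$ of $t$. For that $i$ we have $|2^{-i}-t|\le(2^{-i}+t)/3$. Hence
$$p(-t)\le9^{-a}p(t)\le p(t)/(4k)\qquad\text{for }t\in[2^{-m},1].$$
Bounding each factor of $p$ also gives
$$p(1)\le2^r,\qquad p(2^{-\lambda})\ge2^{-\lambda r},\qquad p(2^{-m})\le\prod_{i=0}^m2^{2a(1-i)}=2^{r(1-m/2)}. \tag{4}$$

Suppose first that $|t_j|\ge2^{-m}$ for all $j$. The term $\tau=\sigma$ contributes $\Pi=\prod_jp(|t_j|)$ to $s(\sigma)P_0(t)$. The other terms have total absolute value at most
$$\big((1+1/(4k))^k-1\big)\Pi\le\Pi/2 .$$
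Thus $s(\sigma)P(t)\ge\Pi/p(2^{-\lambda})^k$. This proves (a) in this case. Since $m\ge\lambda$, it also proves (b).

Suppose next that some $|t_j|<2^{-m}$. By (4),
$$|P(t)|\le\frac{2^{k+1}p(2^{-m})p(1)^{k-1}}{p(2^{-\lambda})^k}\le2^{k+1+r(k-m/2+k\lambda)}=2^{k+1-rk}\le1 .$$
This completes (a). Finally, (4) gives $|P(t)|\le2^{k+1+rk(1+\lambda)}\le2^{D(\lambda+2)}$ throughout $[-1,1]^k$, which is (c). ∎

### B.2 Proof of Lemma 3.2

We use two classical facts.

**Fact B.1 (Kolmogorov–Rogozin inequality for random signs [Rog61]).** *For uniform $z\in\{\pm1\}^n$ and real $w_0,\dots,w_n$,*
$$\mathbb P\Big(\Big|w_0+\sum_{i=1}^nw_iz_i\Big|\le1\Big)^2\cdot\sum_{i=1}^n\min(w_i^2,1)\le C .$$

**Fact B.2.** *Suppose that a finite system $Gu\ge v$ in $r+1$ unknowns is feasible, and that $G$ has integer entries of absolute value at most $M$, where $M\ge1$. Then it has a solution with $\|u\|_\infty\le(r+1)!\,M^r\|v\|_\infty$.*

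For Fact B.2, recall that a minimal face of the polyhedron is the solution set of a subsystem $G'u=v'$ [Sch86, Theorem 8.4]. Choose a nonsingular square submatrix of $G'$ of maximal size, set the remaining unknowns to zero, and apply Cramer's rule. The denominator is a nonzero integer, which gives the bound.

**Step 1: choosing the scale.** Write $\sigma=\operatorname{sgn}L^0$, where $L^0(z)=w_0+\sum_iw_iz_i$ has no zero on the cube. Rescale so that the $\lceil\delta2^n\rceil$-th smallest value of $|L^0|$, counted with multiplicity, equals $1$. Put
$$A=\{|L^0|\le1\},\qquad\mathcal B=\{|L^0|<1\}.$$
Then $\mathbb P(A)\ge\delta>\mathbb P(\mathcal B)$. By Fact B.1,
$$\sum_{i=1}^n\min(w_i^2,1)\le M:=C/\delta^2,$$
where we take $C\ge1$. In particular, $J=\{i\in[n]:|w_i|>1\}$ has at most $M$ elements.

**Step 2: a few weights generate the large ones.** Call $T\subseteq J$ *free* if no two distinct points of $A$ agree on $[n]\setminus T$. The empty set is free. Fix a maximal free set $T$ and put $r=|T|$. Freeness gives $|A|\le2^{n-r}$, so $r\le\log(1/\delta)$.

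Let $i\in J\setminus T$. By maximality, two distinct points $z,z'\in A$ agree outside $T\cup\{i\}$. They differ at $i$, because $T$ is free. Since $|L^0(z)-L^0(z')|\le2$, dividing by $z_i-z_i'=\pm2$ yields
$$w_i=c_i\cdot w_T+\rho_i,\qquad c_i\in\{0,\pm1\}^T,\quad|\rho_i|\le1 .$$
For $i\in[n]\setminus J$, set $\rho_i=w_i$. Define
$$\pi(z)=\Big(1,\ z_T+\sum_{i\in J\setminus T}c_iz_i\Big)\in\mathbb Z^{r+1},\qquad R(z)=\sum_{i\in[n]\setminus T}\rho_iz_i .$$
Then $L^0=u^0\cdot\pi+R$ with $u^0=(w_0,w_T)$. Moreover, $\|\pi(z)\|_\infty\le M$ and $\sum_i\rho_i^2\le M$.

**Step 3: replacing the generating weights.** Let $\mathcal Z=\{|R|>\sqrt{2M\beta}\}$. Hoeffding's inequality gives $\mathbb P(\mathcal Z)\le2e^{-\beta}$. Keeping $R$ fixed, consider the following system in $u\in\mathbb R^{r+1}$:
$$\sigma(z)\big(u\cdot\pi(z)+R(z)\big)\ge\mathbf 1\{z\notin\mathcal B\}\qquad\text{for all }z\notin\mathcal Z. \tag{5}$$
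The vector $u^0$ satisfies it. After moving $R$ to the right, the right-hand sides are at most $2\sqrt{2M\beta}$ in absolute value. Since $r+1\le2M$, Fact B.2 gives a solution with $\|u\|_\infty\le(2M)^{2r}\cdot2\sqrt{2M\beta}$. Outside $\mathcal Z$, this solution satisfies
$$|u\cdot\pi+R|\le2M^2\|u\|_\infty+\sqrt{2M\beta}\le\Gamma:=(2M)^{2r+4}\sqrt\beta .$$

Take $L=(u\cdot\pi+R)/\Gamma$. By (5), we have $0\le\sigma L\le1$ outside $\mathcal Z$, and $\sigma L\ge1/\Gamma$ outside $\mathcal B\cup\mathcal Z$. Finally, $(2r+4)\log(2M)=O(\log^2(1/\delta))$. ∎

### B.3 Proof of Proposition 3.3

Put $\Lambda=\log(2k/\varepsilon)$. Apply Lemma 3.2 to each $\sigma_j$ with $\delta=\varepsilon/(8k)$ and $\beta=(2k/\varepsilon)^{C_1}$, where $C_1\ge1$ is chosen below. This gives affine functions $L_1,\dots,L_k$ with margin at least $2^{-\lambda}$, for an integer $\lambda=O(C_1\Lambda^2)$. Let $\mathcal B$ and $\mathcal Z$ be the unions of the corresponding exceptional sets. Then $\mathbb P(\mathcal B)\le\varepsilon/8$ and $\mathbb P(\mathcal Z)\le2ke^{-\beta}$.

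Take $D$ from Lemma 3.1, and set $B_0=2^{D(\lambda+2)}$ and $B=2B_0$. We have
$$\log B=O(C_1^2k^2\log(2k)\Lambda^4)=O\big(C_1^2(2k/\varepsilon)^3\big).$$
Since $2k/\varepsilon\ge4$, a large enough absolute constant $C_1$ ensures that
$$3^D\sqrt{\mathbb P(\mathcal Z)}\le\tfrac12,\qquad(1+B)\sqrt{\mathbb P(\mathcal Z)}\le\varepsilon2^{-k-3}. \tag{6}$$

Given $s$, let $P$ be the polynomial of Lemma 3.1, and define
$$q=P(L_1,\dots,L_k),\qquad e=(1+|q|)\mathbf 1_{\mathcal Z}.$$
Outside $\mathcal Z$, inequality (3) follows from Lemma 3.1(a) and (b). On $\mathcal Z$, it follows from the definition of $e$.

Lemma 3.1(c) gives $|q|\le B_0$ outside $\mathcal Z$. Bonami's lemma [O'D14, Chapter 9] states that $\mathbb Eq^4\le9^D(\mathbb Eq^2)^2$ for every polynomial of degree at most $D$ on the uniform cube. With Cauchy–Schwarz and (6), it yields
$$\|q\|^2\le B_0^2+3^D\|q\|^2\sqrt{\mathbb P(\mathcal Z)}\le B_0^2+\tfrac12\|q\|^2 .$$
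Hence $\|q\|\le B$. Cauchy–Schwarz and (6) then give $\mathbb Ee\le(1+B)\sqrt{\mathbb P(\mathcal Z)}\le\varepsilon2^{-k-3}$. ∎

### B.4 Proof of Theorem 4.2

Draw $x^{+1}$ and $x^{-1}$ independently from $\mu$. For $z\in\{\pm1\}^n$, put $x^z=(x_1^{z_1},\dots,x_n^{z_n})$. Each $x^z$ has law $\mu$. For a function $F$ on $\mathbb R^n$, write $\tilde F(z)=F(x^z)$ for its restriction to this random cube.

**Lemma B.3.** *If $|F|\le1$, then $\mathbb E\|\tilde F^{\le D}\|^2\le\|F^{\le d}\|^2+2^D(3/4)^d$. The norm on the left is over uniform $z$, and the expectation is over the random cube.*

**Proof.** The points $x^z$ and $x^{z'}$ share the coordinates where $z$ and $z'$ agree, and are independent elsewhere. Therefore
$$\mathbb E[F(x^z)F(x^{z'})]=\sum_S\|F_S\|^2\prod_{i\in S}\frac{1+z_iz_i'}2 .$$
Multiply by $\prod_{i\in U}z_iz_i'$ and average over $z$ and $z'$. This shows that the Fourier coefficient of $\tilde F$ at $U$ has second moment $\sum_{S\supseteq U}2^{-|S|}\|F_S\|^2$. Summing over $|U|\le D$,
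$$\mathbb E\|\tilde F^{\le D}\|^2=\sum_S\mathbb P\big(\mathrm{Bin}(|S|,\tfrac12)\le D\big)\,\|F_S\|^2 .$$
Markov's inequality applied to $2^{-\mathrm{Bin}(|S|,1/2)}$ bounds the probability by $2^D(3/4)^{|S|}$. Use this bound for $|S|>d$, together with $\sum_S\|F_S\|^2\le1$. ∎

**Proof of Theorem 4.2.** Partition $[0,1]$ into at most $2^k+1\le2^{k+1}$ intervals $I_a$, none of which contains a value of $g$ in its interior. If $g$ is $\{0,1\}$-valued, use the single interval $[0,1]$. Let $F_a=(f-h)\mathbf 1\{h\in I_a\}$.

Define $s_a(\tau)=-1$ if $g(\tau)\le\inf I_a$, and $s_a(\tau)=1$ otherwise. In the second case $g(\tau)\ge\sup I_a$. Hence
$$|F_a|=s_a(\sigma)F_a,\qquad\sum_a|F_a|=|f-h|\le1 .$$

Fix $x^{+1}$ and $x^{-1}$. Each map $z\mapsto\sigma_j(x^z)$ is a halfspace on $\{\pm1\}^n$. Proposition 3.3 therefore gives one set $\mathcal B$ and, for each $a$, functions $q_a$ and $e_a$ that satisfy (3) with $s=s_a$. Multiplying (3) by $|\tilde F_a|\le1$ gives
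$$|\tilde F_a|\le\tilde F_aq_a+2\cdot\mathbf 1_{\mathcal B}|\tilde F_a|+e_a .$$
Sum over $a$ and average over $z$. Since $q_a$ has degree at most $D$ and norm at most $B$,
$$\mathbb E_z|f(x^z)-h(x^z)|\le B\sum_a\|\tilde F_a^{\le D}\|+\frac\varepsilon4+\frac\varepsilon4 .$$

Now average over $x^{+1}$ and $x^{-1}$. The left side becomes $\mathbb E|f-h|\ge\varepsilon$. So some $a$ satisfies
$$\mathbb E\|\tilde F_a^{\le D}\|\ge\kappa:=\frac{\varepsilon}{2^{k+2}B}.$$
By the bounds on $D$ and $B$, a large enough constant in the definition of $d$ ensures that $2^D(3/4)^d\le\kappa^2/2$. Jensen's inequality and Lemma B.3 then give
$$\|F_a^{\le d}\|^2\ge\kappa^2/2\ge(3/4)^d\ge4^{-d}.$$
Taking $I=I_a$ completes the proof. ∎
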